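# Branching in Place of Model Checking for Disjunctive Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

The unfounded sets that Killen and You define for disjunctive hybrid MKNF knowledge bases never contain an atom that is already true, so their DPLL-based solver must pass total partitions to a model checker. For the same reason, the partitions that get this far depend on the order of decisions. We ask whether a good branching heuristic can make the checker unnecessary when the solver enumerates the models of a ground knowledge base and propagates to a fixpoint.

We show that the partitions reached under every heuristic are exactly the *grounded* ones, in a sense that extends a notion of Bogaerts, Vennekens and Denecker. Without default negation these are exactly the MKNF models, so each non-model is avoided by some heuristic. Avoiding all non-models with one heuristic is harder. For disjunctive facts over an empty ontology, it is possible exactly when an associated simplicial complex is vertex decomposable. Deciding whether such a heuristic exists is PSPACE-complete if ontology reasoning is in PSPACE, and hardness holds with an empty ontology and only facts with two head atoms. The proof establishes that recognizing vertex decomposable graphs, in the usual nonpure sense, is PSPACE-complete. That problem was known to be NP-hard.

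## 1 Introduction

Hybrid MKNF knowledge bases, introduced by Motik and Rosati [15] on the basis of Lifschitz's logic of minimal knowledge and negation as failure [14], combine an ontology with nonmonotonic rules. Ji et al. [6] defined unfounded sets for knowledge bases with normal rules. Killen and You [8] extended the definition to disjunctive rules by means of head-cuts and used it for propagation in a DPLL-based solver.

These unfounded sets take the true atoms of the current partition for granted. As Killen and You point out, greatest unfounded sets then always exist, but they cannot tell whether a total partition is a model. Their solver therefore calls a separate procedure, CHECK-MODEL, on each total partition it reaches.

There is a further consequence. An atom that would have become unfounded later escapes detection if the solver guesses it to be true first. The branching heuristic thus affects not only the size of the search tree but also which total partitions survive propagation. Call a heuristic *perfect* if only MKNF models survive. With a perfect heuristic, the solver enumerates the models without a checker. In this work we ask when one exists.

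We obtain three results.

1. We characterize the partitions that survive under every heuristic, for an arbitrary ontology and arbitrary ground rules (Proposition 3.1). The answer is the same for exact greatest unfounded sets and for their approximation in [8]. For rules without default negation, it gives a converse to the soundness result of [8]: unfounded sets do characterize MKNF models, provided that they are computed at every partition below the total one.

2. For disjunctive facts over an empty ontology, a perfect heuristic exists exactly when the sets of atoms that contain no rule head form a vertex decomposable complex (Proposition 4.1).

3. Recognizing vertex decomposable graphs is PSPACE-complete, and so is deciding whether a perfect heuristic exists when ontology reasoning is in PSPACE (Proposition 5.1). The best earlier lower bound for vertex decomposability that we know of is the NP-hardness proved by Goaoc et al. [5].

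The third result is the main one. It holds for knowledge bases in which finding a model and checking a model both take polynomial time, and in which every non-model can be avoided individually.

Section 2 fixes notation and describes the solver. Sections 3, 4 and 5 prove the three results in order. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

A knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology $\mathcal O$, with first-order translation $\pi(\mathcal O)$, and a finite set $\mathcal P$ of ground rules

$$\mathbf Ka_1,\dots,\mathbf Ka_k\leftarrow \mathbf Ka_{k+1},\dots,\mathbf Ka_m,\ \mathbf{not}\,a_{m+1},\dots,\mathbf{not}\,a_n\qquad(k\ge1).$$

We identify $\mathbf Ka$ with $a$ and write $head(r)$, $body^+(r)$ and $body^-(r)$ for the three sets of atoms of a rule $r$. A rule with an empty body is a *disjunctive fact*.

Let $\mathsf{KA}$ be the set of atoms of $\mathcal P$. For $S\subseteq\mathsf{KA}$, put

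$$\overline S=\mathsf{KA}\setminus S,\qquad \mathsf{OB}_S=\{\pi(\mathcal O)\}\cup S,\qquad cl(S)=\{a\in\mathsf{KA}\mid \mathsf{OB}_S\models a\}.$$

The set $S$ is *closed* if $cl(S)=S$, and *consistent* if $\mathsf{OB}_S$ is consistent. When the ontology is empty we treat atoms as propositional variables, so every set is closed and consistent.

A set $S$ *violates* $r$ if $body^+(r)\subseteq S$ and $S$ is disjoint from both $body^-(r)$ and $head(r)$. A *candidate* is a closed, consistent set that violates no rule. A candidate $M$ is *stable* if every closed $S\subsetneq M$ violates some rule $r$ with $body^-(r)\cap M=\emptyset$. We use the MKNF semantics only through the following characterization [15]: the MKNF models of $\mathcal K$ are exactly the sets $\{I\mid I\models\mathsf{OB}_M\}$ with $M$ stable.

A *partition* is a pair $(T,F)$ of disjoint subsets of $\mathsf{KA}$, and $\sqsubseteq$ is componentwise inclusion. Atoms outside $T\cup F$ are *unassigned*, and a partition is *total* if there are none. It is *dependable* if $T$ is consistent and $cl(T)\cap F=\emptyset$. A rule $r$ is *applicable* if $body^+(r)\subseteq T$ and $body^-(r)\subseteq F$.

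A *head-cut* $R$ is a set of pairs $(r,h)$ with $h\in head(r)$ in which no rule occurs twice. We write $head(R)$ for the set of its second components.

**Definition 2.1** ([8]). Let $(T,F)$ be a partition and $X\subseteq\mathsf{KA}$. A rule $r$ is *blocked* if $body^+(r)$ meets $F\cup X$, or $body^-(r)$ meets $T$, or $head(r)$ meets $T$. The set $X$ is *unfounded* w.r.t. $(T,F)$ if a blocked rule occurs in every head-cut $R$ such that

1. $cl(T\cup head(R))$ meets $X$, and
2. $(T\cup head(R),F)$ is a dependable partition.

Condition 1 is printed in [8] without $T$. We include $T$, as do the proofs in [8] and the definition in [6].

The union $U(T,F)$ of all unfounded sets is unfounded [8]. If $(T,F)$ is dependable, the empty head-cut shows that $U(T,F)\cap T=\emptyset$.

The approximation of $U(T,F)$ in [8] is the complement of a set $Atmost(T,F)$. This is the least closed set $A\supseteq T$ that contains an atom $a\in head(r)$ whenever

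- $body^+(r)\subseteq A\setminus F$,
- $T$ is disjoint from $body^-(r)$ and from $head(r)$, and
- $\mathsf{OB}_T\cup\{a,\neg b\}$ is consistent for each $b\in F$.

The complement of $A$ is unfounded. Indeed, if a head-cut $R$ satisfies condition 2 and contains no rule that is blocked for $X=\overline A$, then $head(R)\subseteq A$, and so $cl(T\cup head(R))\subseteq A$.

Throughout, $\hat U$ denotes one fixed choice between the exact operator $U$ and the approximation $\overline{Atmost}$. All results hold for both. One round of propagation is

$$W(T,F)=\big(cl(T)\cup\{a\mid head(r)\setminus F=\{a\}\text{ for an applicable }r\},\ \ F\cup\hat U(T,F)\big).$$

A pair $(T,F)$ is a *conflict* if it is not a dependable partition or if some applicable rule has $head(r)\subseteq F$. A *heuristic* is any function that maps each non-total partition to one of its unassigned atoms.

Given a heuristic, the solver starts from $(\emptyset,\emptyset)$ and proceeds as follows.

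1. Apply $W$ until a conflict or a fixpoint is obtained. Abandon the branch in case of a conflict.
2. If the fixpoint $(T,F)$ is total, call CHECK-MODEL, which reports $T$ if it is stable.
3. Otherwise, let $a$ be the atom chosen by the heuristic. Recurse on $(T\cup\{a\},F)$ and on $(T,F\cup\{a\})$.

This is the enumerating version of Algorithm 1 of [8], with two conventions that favour propagation. Propagation runs to a fixpoint, and inconsistencies and violated rules count as conflicts. Thus every set passed to CHECK-MODEL is a candidate, and only its minimality remains to be checked.

**Definition 2.2.** A heuristic *reaches* a candidate $M$ if the solver calls CHECK-MODEL on $(M,\overline M)$. A heuristic is *perfect* if every candidate it reaches is stable.

## 3 Grounded Candidates

We begin with an example in which the heuristic decides whether the checker is needed.

**Example 1.** Let $\mathcal O$ be empty and $\mathcal P=\{\mathbf Ka,\mathbf Kb\leftarrow;\ \ \mathbf Kb,\mathbf Kc\leftarrow\}$. The stable sets are $\{b\}$ and $\{a,c\}$.

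Suppose the solver branches on $b$. If $b$ is true, then $a$ and $c$ are unfounded. If $b$ is false, both are derived. This heuristic is perfect.

Suppose instead that the solver branches on $a$ and then on $b$. When both are guessed to be true, it is too late for $a$ to become unfounded. The candidate $\{a,b\}$ is reached, although it is not stable.

The next definition describes the candidates that no heuristic avoids.

**Definition 3.1.** A candidate $M$ is *grounded* if every closed $S\subsetneq M$ violates some rule whose head meets $M$.

For normal rules and an empty ontology, this says that no $S\subsetneq M$ satisfies $T_{\mathcal P}(S)\cap M\subseteq S$, where $T_{\mathcal P}$ is the immediate consequence operator. That is the groundedness condition of Bogaerts et al. [2], applied here to sets that need not be fixpoints of $T_{\mathcal P}$.

**Proposition 3.1.** For a candidate $M$ of a knowledge base, the following are equivalent.

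(a) $M$ is grounded.

(b) $\hat U(T,F)\cap M=\emptyset$ for every $(T,F)\sqsubseteq(M,\overline M)$.

(c) Every heuristic reaches $M$.

*Proof.* (a)⇒(b). Let $(T,F)\sqsubseteq(M,\overline M)$ and $X=\hat U(T,F)$. Starting with $R=\emptyset$, we enlarge a head-cut $R$ that has no blocked rule and satisfies $head(R)\subseteq M$.

Put $S=cl(T\cup head(R))$. Then $S\subseteq M$, so $R$ satisfies condition 2 of Definition 2.1. Since $X$ is unfounded, $S\cap X=\emptyset$. If $S=M$, we are done.

Otherwise $S$ violates a rule $r$ with some $h\in head(r)\cap M$. The rule $r$ does not occur in $R$, because its head is disjoint from $S$. It is not blocked: its positive body lies in $S$, which is disjoint from $F\cup X$, and its negative body and head are disjoint from $S\supseteq T$. Adding $(r,h)$ to $R$ strictly enlarges $S$, so the process ends with $S=M$.

(b)⇒(c). Let $(T,F)\sqsubseteq(M,\overline M)$. Since $M$ is a candidate, $T$ is consistent, $cl(T)\subseteq M$, and the head of every applicable rule meets $M$. Hence $(T,F)$ is not a conflict and, by (b), $W(T,F)\sqsubseteq(M,\overline M)$. At each decision, one of the two branches also stays below $(M,\overline M)$. Following these branches leads to $M$.

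(c)⇒(a). Suppose that a closed set $S\subsetneq M$ violates no rule whose head meets $M$. Take a heuristic that chooses an atom outside $M\setminus S$ whenever possible, and assume that it reaches $M$. All partitions on the branch leading to $M$ lie below $(M,\overline M)$. We show that $T\subseteq S$ holds along this entire branch, which is a contradiction.

Propagation preserves $T\subseteq S$. First, $cl(T)\subseteq S$. Second, suppose that an applicable rule $r$ has $head(r)\setminus F=\{a\}$. Then $a\in M$. If $a\notin S$, then $S$ violates $r$, contrary to the choice of $S$.

A decision on this branch can break $T\subseteq S$ only if the chosen atom is in $M\setminus S$. At the first such choice, the current partition is $(S,\overline M)$, and it is a fixpoint of $W$.

However, $Atmost(S,\overline M)=S$. A rule that contributed a further atom $a$ would be violated by $S$, and the consistency test would force $a\notin\overline M$. Therefore $\hat U(S,\overline M)$ contains the nonempty set $M\setminus S$, and $(S,\overline M)$ is not a fixpoint. ∎

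**Corollary 3.1.** Every heuristic reaches every stable set. If no rule contains **not**, then a candidate is stable if and only if it satisfies the conditions of Proposition 3.1.

*Proof.* Let $M$ be a candidate. If $S\subseteq M$ violates $r$ and $body^-(r)\cap M=\emptyset$, then $head(r)$ meets $M$, since $M$ does not violate $r$. Thus stable sets are grounded. Without **not**, the requirement $body^-(r)\cap M=\emptyset$ is vacuous, so grounded candidates are stable. ∎

**Example 2.** Killen and You illustrate the failure of model checking with two programs over an empty ontology. Proposition 3.1 distinguishes them.

For $\{\mathbf Ka,\mathbf Kb\leftarrow\}$, the candidate $\{a,b\}$ is not grounded and can be avoided. For $\{\mathbf Ka\leftarrow\mathbf{not}\,a\}$, the candidate $\{a\}$ is grounded but not stable, so no heuristic avoids it.

## 4 Perfect Heuristics

A perfect heuristic can exist only if every grounded candidate is stable. This condition is not sufficient, because different candidates may call for incompatible branching orders.

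**Example 3.** Let $\mathcal O$ be empty, and let $\mathcal P$ consist of four disjunctive facts with heads $\{a,c\}$, $\{a,d\}$, $\{b,c\}$ and $\{b,d\}$. The stable sets are $\{a,b\}$ and $\{c,d\}$. By Corollary 3.1, each other candidate is avoided by some heuristic.

By symmetry, we may assume that the first decision is on $a$. Follow the branch that agrees with $\{a,c,d\}$. The atom $b$ never becomes true, so neither $c$ nor $d$ becomes unfounded. Hence $\{a,c,d\}$ is reached, and no heuristic is perfect.

The obstruction in this example is a familiar one in combinatorics. A *simplicial complex* $\Delta$ is a nonempty family of subsets of a finite set that is closed under taking subsets. Its members are *faces*, its maximal faces are *facets*, and $v$ is a *vertex* if $\{v\}\in\Delta$. The *deletion* and *link* of a vertex $v$ are

$$\mathrm{del}(v)=\{S\in\Delta\mid v\notin S\},\qquad \mathrm{lk}(v)=\{S\in\mathrm{del}(v)\mid S\cup\{v\}\in\Delta\}.$$

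**Definition 4.1** ([1, 16]). A vertex $v$ is *shedding* if no facet of $\mathrm{del}(v)$ belongs to $\mathrm{lk}(v)$. A complex is *vertex decomposable* if it has only one facet, or if it has a shedding vertex whose deletion and link are both vertex decomposable.

This is the nonpure version of the notion: facets may have different sizes.

A *cone point* is a vertex that belongs to all facets. Deleting a cone point does not change the number of facets. A cone point is never shedding, and its deletion does not change which other vertices are shedding. By induction, deleting it does not affect vertex decomposability.

For a set $\mathcal P$ of disjunctive facts, let

$$\Delta_{\mathcal P}=\{S\subseteq\mathsf{KA}\mid head(r)\not\subseteq S\text{ for every }r\in\mathcal P\}.$$

Over an empty ontology, the candidates are the complements of the faces, and the stable sets are the complements of the facets.

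**Proposition 4.1.** Let $\mathcal P$ be a set of disjunctive facts. Then $(\emptyset,\mathcal P)$ has a perfect heuristic if and only if $\Delta_{\mathcal P}$ is vertex decomposable.

*Proof.* A partition $(T,F)$ is free of conflict exactly when $F\in\Delta_{\mathcal P}$. For such a partition, define

$$\Delta(T,F)=\{S\subseteq\mathsf{KA}\setminus(T\cup F)\mid F\cup S\in\Delta_{\mathcal P}\}.$$

Let $f(\Delta)$ be the number of facets of $\Delta$. Let $\ell(T,F)$ be the least number of calls to CHECK-MODEL, over all heuristics, when the solver starts from $(T,F)$.

We prove by induction on the number of unassigned atoms that

$$\ell(T,F)\ge f(\Delta(T,F)),\quad\text{with equality if and only if }\Delta(T,F)\text{ is vertex decomposable.}$$

First consider one round of propagation. The unassigned atoms that become true are exactly those that are not vertices of $\Delta(T,F)$.

The unassigned atoms that become false are exactly those that occur in no head disjoint from $T$. Such atoms lie outside $Atmost(T,F)$. Any other unassigned atom is derived by an unblocked head-cut with one pair, and so lies outside $U(T,F)$.

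The newly false atoms are therefore cone points of $\Delta(T,F)$. The round creates no conflict, and it changes the complex only by deleting cone points. If the round assigns an atom, the claim follows by induction.

Now suppose that $(T,F)$ is a fixpoint. If it is total, then $\Delta(T,F)=\{\emptyset\}$ and both numbers are 1.

If it is not total, every unassigned atom is a vertex, and some head is disjoint from $T$. The unassigned atoms of that head do not form a face, so $\Delta(T,F)$ has more than one facet. Branching on $a$ gives the complex $\mathrm{del}(a)$ when $a$ is true and $\mathrm{lk}(a)$ when $a$ is false. The two subtrees share no partition, so a heuristic can be optimized on each separately. By induction, the least number of calls after choosing $a$ is

$$\ell(T\cup\{a\},F)+\ell(T,F\cup\{a\})\ \ge\ f(\mathrm{del}(a))+f(\mathrm{lk}(a))\ \ge\ f(\Delta(T,F)).$$

The first inequality is tight exactly when the deletion and link are both vertex decomposable. For the second, the facets containing $a$ correspond to the facets of $\mathrm{lk}(a)$. The other facets are those facets of $\mathrm{del}(a)$ that are not in $\mathrm{lk}(a)$. So the second inequality holds, and it is tight exactly when $a$ is shedding. Minimizing over $a$ completes the induction.

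By Corollary 3.1, every heuristic reaches all $f(\Delta_{\mathcal P})$ stable sets, and no candidate is reached twice. A heuristic is therefore perfect exactly when it makes $f(\Delta_{\mathcal P})$ calls. Apply the claim to $(\emptyset,\emptyset)$. ∎

A graph $G$ is *vertex decomposable* if the complex of its independent sets is. We associate two knowledge bases with $G$, both with an empty ontology:

- $\mathcal K_G$ has the fact $\mathbf Ku,\mathbf Kv\leftarrow$ for each edge $uv$.
- $\mathcal K'_G$ has the normal rules $\mathbf Ku\leftarrow\mathbf{not}\,v$ and $\mathbf Kv\leftarrow\mathbf{not}\,u$ for each edge $uv$.

**Corollary 4.1.** Each of $\mathcal K_G$ and $\mathcal K'_G$ has a perfect heuristic if and only if $G$ is vertex decomposable.

*Proof.* Isolated vertices of $G$ are cone points and may be ignored. The claim for $\mathcal K_G$ is then Proposition 4.1.

In both knowledge bases, the stable sets are the minimal vertex covers of $G$. In both, an unassigned atom is propagated to true exactly when it has a false neighbour, and to false exactly when all its neighbours are true. A partition is a conflict exactly when two adjacent atoms are false. The solver therefore behaves identically on the two. ∎

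For example, Woodroofe [18] proved that a graph is vertex decomposable if all its chordless cycles have length 3 or 5. The corresponding knowledge bases have perfect heuristics.

## 5 Deciding Whether a Perfect Heuristic Exists

We now show that vertex decompositions of graphs can simulate the evaluation of quantified Boolean formulas.

In a graph $H$, let $N(v)$ be the set of neighbours of $v$, let $N[v]=N(v)\cup\{v\}$, and let $N[I]=\bigcup_{v\in I}N[v]$. A set *dominates* a vertex if it contains a neighbour of that vertex. An *obstacle* for $v$ is an independent set that is disjoint from $N[v]$ and dominates every vertex of $N(v)$.

Definition 4.1 takes the following form for graphs [18]. A vertex is shedding exactly when it has no obstacle. A graph $H$ is vertex decomposable exactly when it is edgeless, or has a shedding vertex $v$ such that $H-v$ and $H-N[v]$ are vertex decomposable. In particular, the neighbour of a vertex of degree one is shedding, and an isolated vertex is not.

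We reduce from the PSPACE-complete problem [17] of deciding the truth of

$$\Phi=\exists x_1\forall y_1\cdots\exists x_m\forall y_m\ \varphi,$$

where $\varphi$ is a nonempty conjunction of clauses. After padding with fresh variables, we may assume that each clause has at least two distinct literals.

The construction uses the following *items*:

- the literals $x_i,\bar x_i,y_i,\bar y_i$ and a *trigger* $c_i$, for $1\le i\le m$;
- two *clause items* $g_C,g'_C$ for each clause $C$;
- four *keys* $k_1,\dots,k_4$.

A *lock* consists of a set of *target* items and a set of *source* items. There are six types.

| Type | Targets | Sources | One lock for each |
|---|---|---|---|
| 1 | $x_i,\bar x_i$ | $k_1,k_2$ | $i$ |
| 2 | $y_i,\bar y_i$ | $k_1,k_2$ | $i$ |
| 3 | $\bar y_i$ | $k_3,k_4$ | $i$ |
| 4 | $c_i$ | $x_j,\bar x_j$ | $i$ and $j\le i$ |
| 5 | $g$ | the literals of $C$ | $C$ and $g\in\{g_C,g'_C\}$ |
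| 6 | $k_j$ | $g_C,g'_C$ | $C$ and $j\le4$ |

Removing a literal from the graph will mean making it true. A lock is meant to prevent the removal of its last remaining target until one of its sources has been removed. Thus only one literal of each variable can be removed while the keys remain, and a key can be removed only after every clause is satisfied. The trigger $c_i$ postpones the choice of $y_i$ until $x_1,\dots,x_i$ have been chosen.

The table has three properties that we will use.

- **(L1)** Each lock has at least two sources, and none of its targets is one of its sources.
- **(L2)** Distinct locks with a common target have no common source.
- **(L3)** No lock mentions both $c_i$ and $\bar y_i$.

For each lock $\lambda$ and each of its sources $z$, create a *pin* $\langle\lambda,z\rangle$, whose *source* is $z$. Items and pins are called *core vertices*. Let $S_\lambda$ be the set of pins of $\lambda$. For an item $z$, let $B_z$ consist of $z$ and all pins with source $z$.

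The *cells* are the sets $B_z$ and the sets $S_\lambda\cup\{t\}$ with $t$ a target of $\lambda$. Let $\mathcal X$ be the family consisting of

- $B_z$ and $B_z\setminus\{z\}$, for each item $z$;
- $B_z\setminus\{z,e\}$, for each pin $e\in B_z$;
- $S_\lambda\setminus\{e\}$ and $(S_\lambda\setminus\{e\})\cup B_t$, for each $e\in S_\lambda$ and each target $t$ of $\lambda$.

Using (L1), we see that every $X\in\mathcal X$ has the following properties.

- **(X1)** If $X$ contains an item $z$, then $B_z\subseteq X$.
- **(X2)** $X$ does not contain $S_\mu$ for any lock $\mu$.

**Definition 5.1.** The graph $G_\Phi$ has the following vertices and edges, and no others.

1. It contains the core vertices. Two distinct core vertices are adjacent exactly when no cell contains both.
2. For each $X\in\mathcal X$, it contains two *anchors*. Each is adjacent exactly to the core vertices outside $X$.
3. For each $i$, it contains two *coin vertices* $p_i,q_i$ and the edges $c_ip_i$, $p_iq_i$ and $q_i\bar y_i$.

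The graph can be constructed in polynomial time. Any two items are adjacent. The two branches at $q_i$ will represent the two values of $y_i$.

We first describe the independent sets of core vertices.

**Lemma 5.1.** Let $J$ be an independent set of core vertices. Then $J$ lies in a cell. Moreover, for each $u\in J$, some anchor is adjacent to $u$ and to no other member of $J$, unless

(a) $u$ is a pin whose source is in $J$, or

(b) $J=S_\lambda\cup\{u\}$ for a lock $\lambda$ with target $u$.

*Proof.* The set $J$ has at most one item, so the first claim is immediate if it has at most one pin. Suppose it has at least two pins. Any two of them agree in their lock or in their source. It follows that all have the same lock or all have the same source.

An item $t$ is nonadjacent to $\langle\lambda,z\rangle$ exactly when $t=z$ or $t$ is a target of $\lambda$. If the pins have the same lock $\lambda$, their sources differ, so an item in $J$ must be a target of $\lambda$. If they have the same source $z$, their locks differ, so by (L2) an item in $J$ must be $z$. In either case $J$ lies in a cell.

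For the second claim we need $X\in\mathcal X$ with $J\setminus\{u\}\subseteq X$ and $u\notin X$.

Suppose $J\subseteq B_z$. If $u=z$, take $B_z\setminus\{z\}$. If $u$ is a pin and (a) fails, take $B_z\setminus\{z,u\}$.

Suppose $J\subseteq S_\lambda\cup\{t\}$ for a target $t$ of $\lambda$. If $u$ is a pin, take $(S_\lambda\setminus\{u\})\cup B_t$, which omits $u$ by (L1). If $u=t$ and (b) fails, take $S_\lambda\setminus\{e\}$ for some $e\in S_\lambda\setminus J$. ∎

A *position* is an induced subgraph of $G_\Phi$ that contains all anchors. The next lemma shows that, when we branch on a core vertex, only its deletion matters.

**Lemma 5.2.** If $H$ is a position and $v$ is a core vertex of $H$, then $H-N[v]$ is vertex decomposable.

*Proof.* In this proof, $N[\cdot]$ refers to $G_\Phi$. Let $I$ be a nonempty independent set of core vertices, and let $Y$ be a set of core and coin vertices outside $N[I]$. Let $H(I,Y)$ be the subgraph induced by $Y$ and the anchors outside $N[I]$. The graph $H-N[v]$ has this form with $I=\{v\}$. We show by induction on $|Y|$ that every $H(I,Y)$ is vertex decomposable.

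For $w\in Y$ we have

$$H(I,Y)-w=H(I,Y\setminus\{w\}),\qquad H(I,Y)-N[w]=H(I',Y\setminus N[w]),$$

where $I'=I\cup\{w\}$ if $w$ is a core vertex and $I'=I$ otherwise. We are therefore done if some vertex of $Y$ is shedding. Assume that none is. We show that $H(I,Y)$ is edgeless.

The items $c_i$ and $\bar y_i$ are not both in $Y$. Otherwise a member of $I$ would be nonadjacent to both. It would then be a pin of a lock that mentions both, contrary to (L3).

Hence at least one end of the path $c_i,p_i,q_i,\bar y_i$ is absent. If an edge of this path remains, then $p_i$ or $q_i$ has degree one, and its neighbour is a shedding vertex in $Y$. So all coin vertices in $Y$ are isolated.

For each core vertex $u\in Y$, choose an obstacle $D_u$. Let $J_u$ consist of $I$, the vertex $u$, and the core vertices of $D_u$. This set is independent. An anchor adjacent to $u$ and to no other member of $J_u$ would be a neighbour of $u$ in $H(I,Y)$ that $D_u$ does not dominate. Thus $u$ and $J_u$ satisfy (a) or (b) of Lemma 5.1.

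*Case 1: $I$ contains an item $z$.* Then $Y$ contains no item. By (a), all core vertices of $Y$ are pins with source $z$, so they are pairwise nonadjacent. The remaining anchors are nonadjacent to $z$. By (X1), they are also nonadjacent to these pins. The graph is edgeless.

*Case 2: $I$ consists of pins.* Fix $e=\langle\lambda,z\rangle\in I$. An item $u\in Y$ satisfies (b). Since $e\in J_u$, the lock in (b) is $\lambda$. So every item in $Y$ is a target of $\lambda$, and $z\notin Y$ by (L1).

Suppose that $Y$ contains a pin $u$ with source $z'$. By (a), $z'\in J_u$, and hence $z'\in Y$. By (L1), the only cell that contains both $u$ and $z'$ is $B_{z'}$. Thus $e\in J_u\subseteq B_{z'}$, which gives $z'=z$. This contradicts $z\notin Y$.

The core vertices of $Y$ are therefore targets of $\lambda$. If there are none, the graph is edgeless. Otherwise (b) gives $S_\lambda\subseteq I$, and by (X2) no anchor remains. If two targets were present, they would form an isolated edge and both would be shedding. So only one is present, and the graph is edgeless. ∎

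Call a lock $\lambda$ *intact* in a position if all of $S_\lambda$ is present. We next verify that locks behave as intended.

**Lemma 5.3.** The following hold for the vertices of any position $H$.

1. No anchor is shedding.
2. A pin is shedding if and only if its source is absent.
3. An item $t$ is shedding if every intact lock with target $t$ has a second target that is present and has no coin neighbour in $H$.
4. Let $t$ be a target of an intact lock $\lambda$. Then $S_\lambda$ is independent and has no edge to $t$ or to a coin vertex. It dominates every neighbour of $t$ other than coin vertices and a second target of $\lambda$.

*Proof.* (1) The other anchor for the same member of $\mathcal X$ forms an obstacle.

(2) Let $u$ be a pin with source $z$, and suppose that $z$ is present. Then $z$ and an anchor for $B_z$ form an obstacle for $u$. The anchor dominates all core neighbours of $u$. By (X1), every anchor adjacent to $u$ is adjacent to $z$.

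Suppose that $z$ is absent and that $D$ is an obstacle for $u$. Apply Lemma 5.1 to the set consisting of $u$ and the core vertices of $D$. Neither exception applies, so some anchor adjacent to $u$ is not dominated by $D$. This is a contradiction.

(3) Suppose that $D$ is an obstacle for $t$. The same application of Lemma 5.1 shows that the core vertices of $D$ form $S_\lambda$ for some lock $\lambda$ with target $t$. This lock is intact. By (X2), $D$ contains no anchor. The second target of $\lambda$ is a neighbour of $t$ that is adjacent neither to $S_\lambda$ nor to a coin vertex of $H$. So $D$ does not dominate it, a contradiction.

(4) The first statement follows from Definition 5.1. By (X2), $S_\lambda$ dominates every anchor. Let $w\notin S_\lambda$ be a core vertex that $S_\lambda$ does not dominate. Then $S_\lambda\cup\{w\}$ lies in a cell, by Lemma 5.1. Since $\lambda$ has at least two sources, $w$ is a target of $\lambda$. ∎

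We can now prove the two directions of the reduction.

**Lemma 5.4.** If $\Phi$ is true, then $G_\Phi$ is vertex decomposable.

*Proof.* Fix a winning strategy for the existential player. We describe how to choose shedding vertices, starting from $G_\Phi$. When we choose a core vertex, Lemma 5.2 allows us to follow only its deletion. When we choose $q_i$, we follow both branches. All graphs that we follow are positions.

Whenever an item is removed, we immediately delete all pins with that source. They are shedding by Lemma 5.3(2). After these deletions, a lock is intact exactly when all its sources are present.

For $i=1,\dots,m$, perform the following steps. Each item that we choose is shedding by Lemma 5.3(3).

1. Delete the literal of $x_i$ that the strategy makes true, given the values of $y_1,\dots,y_{i-1}$. It is a target only of a lock of type 1. The other target is present and has no coin neighbour.
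2. Delete $c_i$. No lock with target $c_i$ is intact.
3. Now $p_i$ has degree one, so $q_i$ is shedding. Branch on $q_i$.
   - In the branch that removes $N[q_i]=\{p_i,q_i,\bar y_i\}$, give $y_i$ the value false.
   - In the branch that removes only $q_i$, give $y_i$ the value true and delete the item $y_i$. It is a target only of a lock of type 2. The other target $\bar y_i$ is present and no longer has a coin neighbour.

After these rounds, on every branch, the removed literals are the true literals of an assignment that satisfies $\varphi$. No lock of type 5 is intact, so we can delete all clause items. No lock of type 6 is then intact, so we can delete the keys. This breaks all locks of types 1–3, and we can delete the remaining literals.

Only anchors and some of the vertices $p_i$ remain. They induce an edgeless graph. ∎

**Lemma 5.5.** If $\Phi$ is false, then $G_\Phi$ is not vertex decomposable.

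*Proof.* Fix Boolean functions $\sigma_i(x_1,\dots,x_i)$ such that $\varphi$ is false under every assignment with $y_i=\sigma_i(x_1,\dots,x_i)$ for all $i$. Call a position *losing* if it satisfies the following conditions.

**(A)** All keys are present, and at least one literal of each variable is present.

**(B)** If a pin is absent, so is its source. If $g_C$ or $g'_C$ is absent, so is some literal of $C$. If $c_i$ is absent, so is a literal of $x_j$ for each $j\le i$.

**(C)** Each index $i$ is of one of two kinds:

- *open*: $p_i,q_i,y_i,\bar y_i$ are all present;
- *decided*: $c_i$ and $q_i$ are absent, and $\bar y_i$ is absent exactly when $\sigma_i$ is false.

In (C), the function $\sigma_i$ is evaluated by making the absent literals of $x_1,\dots,x_i$ true. By (A) and (B), this determines its arguments whenever $c_i$ is absent.

The graph $G_\Phi$ is losing, and every losing position contains the edge $k_1k_2$. We show that for every shedding vertex $v$ of a losing position $H$, either $H-v$ or $H-N[v]$ is losing. By induction on the number of vertices, no losing position is then vertex decomposable.

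By (A) and (B), all locks of types 1–3 are intact in $H$. By (A) and (C), the absent literals are all true under some assignment that obeys the functions $\sigma_i$. This assignment falsifies a clause $C$, so all literals of $C$ are present. By (B), both clause items of $C$ are present, as are all pins with these sources. Hence every key is the only target of an intact lock of type 6.

We consider each kind of vertex. All obstacles containing a set $S_\lambda$ are justified by Lemma 5.3(4). First, the following vertices are not shedding.

- **An anchor.** This is Lemma 5.3(1).
- **A key.** The pins of an intact lock of type 6 with this target form an obstacle.
- **$p_i$.** If $i$ is open, then $\{\bar y_i\}$ is an obstacle, since $\bar y_i$ is adjacent to both $q_i$ and $c_i$ in $G_\Phi$. If $i$ is decided, then $p_i$ is isolated.
- **$\bar y_i$.** Let $\lambda$ be its lock of type 3. An obstacle is $S_\lambda\cup\{p_i\}$ if $i$ is open, and $S_\lambda$ if $i$ is decided.

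Now let $v$ be a shedding vertex of one of the remaining kinds.

- **A pin.** Its source is absent by Lemma 5.3(2), so $H-v$ is losing.

- **A literal of $x_i$.** The complementary literal is present, since otherwise the pins of the lock of type 1 would form an obstacle. Thus deleting $v$ preserves (A). It changes no argument of $\sigma_j$ for a decided index $j$, because those arguments are already determined. So $H-v$ is losing.

- **$y_i$.** Let $\lambda$ be its lock of type 2. If $i$ were open, $S_\lambda\cup\{q_i\}$ would be an obstacle. If $\bar y_i$ were absent, $S_\lambda$ would be an obstacle. So $i$ is decided and $\bar y_i$ is present. Hence $H-v$ is losing.

- **A clause item of $C$.** Its lock of type 5 is not intact, since otherwise its pins would form an obstacle. By (B), some literal of $C$ is absent. So $H-v$ is losing.

- **$c_i$.** Since $c_i$ is present, $i$ is open. If a lock $\lambda$ with target $c_i$ were intact, $S_\lambda\cup\{q_i\}$ would be an obstacle. By (B), a literal of $x_j$ is therefore absent for every $j\le i$. So $H-v$ is losing, with $i$ still open.

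- **$q_i$.** Again $i$ is open. The trigger $c_i$ is absent, since otherwise $\{c_i\}$ would be an obstacle. Thus $\sigma_i$ has a determined value. If it is true, take $H-q_i$. If it is false, take $H-N[q_i]=H-\{p_i,q_i,\bar y_i\}$. In either case the result is a losing position in which $i$ is decided.

This covers all vertices. ∎

**Proposition 5.1.**

1. Deciding whether a graph is vertex decomposable is PSPACE-complete.
2. Deciding whether a ground knowledge base has a perfect heuristic is in PSPACE, provided that consistency of $\mathsf{OB}_S$ and the entailments $\mathsf{OB}_S\models a$ are decidable in polynomial space.
3. The latter problem is PSPACE-hard for an empty ontology, both when all rules have the form $\mathbf Ka,\mathbf Kb\leftarrow$ and when all rules have the form $\mathbf Ka\leftarrow\mathbf{not}\,b$.

*Proof.* Lemmas 5.4 and 5.5 give the hardness in (1). Corollary 4.1 transfers it to (3).

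For (2), the set $U(T,F)$ can be computed in polynomial space by enumerating sets of atoms and head-cuts. The set $Atmost(T,F)$ can be computed by iteration, and stability can be tested by enumerating subsets.

Now use a recursive procedure that first propagates. It accepts a conflict, and it accepts a total fixpoint exactly when its true atoms form a stable set. It accepts any other fixpoint exactly when, for some unassigned atom, it accepts both branches. The procedure accepts $(\emptyset,\emptyset)$ exactly when a perfect heuristic exists. Its recursion depth is at most $|\mathsf{KA}|$, so it uses polynomial space.

Membership in (1) follows from (2) and Corollary 4.1. ∎

Definition 2.2 places no bound on the resources of a heuristic. Proposition 5.1 implies that perfect heuristics are unlikely to have short descriptions in general, even when they exist.

**Corollary 5.1.** Unless $\mathrm{PSPACE}=\Sigma_2^p$, there is no polynomial $s$ such that every $\mathcal K_G$ with a perfect heuristic has one computed by a Boolean circuit of size at most $s(|G|)$.

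*Proof.* For $\mathcal K_G$, propagation and the stability test take polynomial time. A circuit fails to act as a perfect heuristic exactly when some branch of its search tree leads to an invalid choice of atom or to a candidate that is not stable. Such a branch can be guessed and checked in polynomial time.

If $s$ existed, we could decide vertex decomposability by guessing a circuit and verifying it in coNP. Proposition 5.1(1) would then give $\mathrm{PSPACE}=\Sigma_2^p$. ∎

Under the same assumption, a fixed ordering of the atoms cannot always replace an adaptive perfect heuristic.

## 6 Related Work

The unfounded sets, their approximation and the solver studied here are due to Killen and You [8], who build on Ji et al. [6]. Killen and You prove that stable sets satisfy condition (b) of Proposition 3.1. They also contrast their definition with that of Leone et al. [11], under which true atoms can be unfounded and stable models are the unfounded-free models. Proposition 3.1 identifies exactly which candidates satisfy condition (b). The notion of groundedness comes from Bogaerts et al. [2]. Definition 3.1 adapts it to disjunctive heads and to closure under an ontology.

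Later work on hybrid MKNF gives a fixpoint characterization of models through head-cuts [9] and a conflict-driven solver based on completion and loop formulas [10]. That solver also ends with a model check. For HEX-programs, Eiter et al. [3] give a condition on dependency graphs under which the unfounded set check can be skipped. We keep the propagator fixed and ask what the branching order alone can achieve. Our results do not concern solvers that test true atoms for support during the search, such as that of Gebser et al. [4].

Liberatore [13] showed that choosing an optimal branching literal for DPLL on propositional formulas is NP-hard and coNP-hard. There, the heuristic affects the size of the search but not the set of total assignments that survive it.

Vertex decomposability was introduced by Provan and Billera [16] for pure complexes and extended by Björner and Wachs [1]. We use Woodroofe's formulation for graphs [18]. Reading deletions and links as the two answers in a decision tree is standard; see, for example, Jonsson [7]. Proposition 4.1 adds the observation that unfounded set propagation removes cone points, and that the shedding condition is exactly what excludes unnecessary calls to the checker.

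Levit and Tankus [12] proved that recognizing a shedding vertex of a graph is coNP-complete. Goaoc et al. [5] proved that vertex decomposability is NP-hard for pure complexes of each fixed dimension at least two. Their two-dimensional instances are barycentric subdivisions, and hence independence complexes of graphs. Their reduction has variable gadgets that can be opened on one side and are fully released only after all clause gadgets have been opened. Our locks follow the same overall plan. The universal moves, the enforcement of the quantifier order, and the realization of locks by pins and anchors are what take the reduction to PSPACE. Our complexes are not required to be pure, and their dimension is unbounded.

## 7 Conclusion

We have examined how far branching can replace model checking in the solver of Killen and You. The candidates that every heuristic reaches are the grounded ones, and without default negation these are exactly the MKNF models. Even then, one heuristic may be unable to avoid all other candidates. For disjunctive facts over an empty ontology, this ability is equivalent to vertex decomposability, and deciding it is PSPACE-complete already for heads of size two.

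We leave two questions open. The first is whether PSPACE-hardness persists for graphs whose maximal independent sets all have the same size, which corresponds to the original pure notion of vertex decomposability. The second is whether there are useful syntactic classes of rules and nonempty ontologies that admit perfect heuristics computable in polynomial time.
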